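# Linear Coherent Quantum Filters with Many Outputs: Rates of Convergence to Measurement-Based Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the accuracy of a coherent quantum filter degrades when it has to deliver its estimate through $k$ output fields instead of one. The plant is a stable linear quantum system whose output consists of conjugate pairs of quadratures. The filters are linear, time-invariant and physically realizable, with no bound on their order or noise dimension, and the mean square error refers to the signal parts of the outputs. We show that the least error per output does not depend on $k$ if the formal Kalman estimate commutes with itself at all times, and increases strictly otherwise. It converges to the least error of linear measurement-based filters. In the noncommuting case, the gap lies between constant multiples of $1/k$ and $1/\sqrt k$. For a single estimated variable, the gap is $O(k^{-1}\log k)$. For a nonempty open set of plants and estimated vectors, it has exact order $1/\sqrt k$, in contrast with the $1/k$ law of static cloning. If an optimal measured estimate has a nonsingular diffusion matrix, a nonzero gap can only have decay exponent $1$ or $1/2$. For phase-insensitive plants with isotropic weight and output noise, the coefficient of $1/\sqrt k$ is computed explicitly.

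## I. Introduction

Once a classical Kalman filter has formed its estimate, any number of users can read it without affecting its accuracy. A coherent quantum filter is an open quantum system which is driven by the output field of a plant and passes its estimate on through a field of its own, with no measurement involved. Vladimirov and Petersen [1], who posed the mean square optimization of such filters, observed that physical realizability (PR) ties the output matrix of the filter to its noise gain matrix. An output can carry a signal only if its noise also enters the filter state. Each additional user therefore disturbs the state from which all the others are served. This suggests the following question: *how does the least achievable error depend on the number of outputs through which the estimate is read?*

We consider this question for linear time-invariant filters of unrestricted finite order, using the performance criterion of [1]. Let $\mathcal E_k$ be the least error per output for $k$ outputs, and let $\mathcal E_\infty$ be the least error of linear measurement-based filters. Theorem 1 shows that $\mathcal E_k\to\mathcal E_\infty$. The sequence is constant if the formal Kalman estimate is a commuting process. Otherwise, it increases strictly and
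$$k^{-1}\lesssim\mathcal E_\infty-\mathcal E_k\lesssim k^{-1/2}.$$
Both exponents occur. Theorem 2 gives a sufficient condition for each and, under a nondegeneracy assumption, excludes all intermediate exponents. Its proof rests on two conservation laws for a frequency-dependent Lagrange multiplier. Theorem 3 finds the coefficient of $k^{-1/2}$ for phase-insensitive plants with isotropic weight and output noise. The slower rate has a dynamical origin: a coherent filter can gain about $1/k$ per unit of frequency over a band whose width grows like $\sqrt k$.

The closest earlier results are static. Asymptotic cloning is equivalent to state estimation [2]. A symmetric channel to $k$ finite-dimensional users looks to each user like a measurement up to $O(1/k)$ [3], and the same rate holds for Gaussian cloning of coherent states [4]. These results impose no causality on the approximating measurement. For filtering, Belavkin [5] proved the optimality of heterodyne detection among measurements for phase-insensitive models. Realizability of Kalman-type estimators is studied in [6], estimators with coherent preprocessing in [7], and nonlinear variations of coherent filters in [8]. We have not found the dependence on the number of outputs addressed in this literature.

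Several of our tools are borrowed. The reduction of $k$ outputs to one is the beam splitter construction of [9]. Enforcing PR by additional noise goes back to [10], and frequency-domain completions are used for coherent equalizers in [11]. The trace norm cost of noncommutativity comes from Holevo's estimation theory [12]. Lemma 2(b) is a form of Bode's sensitivity integral [13].

## II. Quantum Plant and Filter with Several Outputs

The plant has $n$ dynamic variables $x$ and a $p$-dimensional output $y$ governed by
$$dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw.$$
The matrices are real, $A$ is Hurwitz, and $w$ is a vacuum quantum Wiener process with Ito matrix $I+iJ_1$. With $[x,x^T]=2i\Theta_1$, the PR conditions are
$$A\Theta_1+\Theta_1A^T+BJ_1B^T=0,\qquad \Theta_1C^T+BJ_1D^T=0. \tag{1}$$
Throughout, $y$ consists of conjugate pairs of quadratures:
$$DD^T=I,\qquad \Delta:=DJ_1D^T,\qquad \Delta^2=-I.$$

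A filter with $k$ outputs, each of dimension $r$, is described by
$$d\xi=a\xi\,dt+b\,d\omega+e\,dy,\qquad d\eta_j=c_j\xi\,dt+d_j\,d\omega,\quad j=1,\dots,k.$$
Here $a$ is Hurwitz, $[\xi,\xi^T]=2i\Theta_2$ with $\det\Theta_2\ne0$, and $\omega$ is an independent vacuum noise with Ito matrix $I+iJ$. Up to a permutation of channels, $J_1$ and $J$ have the form $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The filter is PR if
$$a\Theta_2+\Theta_2a^T+e\Delta e^T+bJb^T=0,\qquad \Theta_2c_j^T+bJd_j^T=0. \tag{2}$$
The outputs are separate fields of the same type, in the sense that
$$d_j(I+iJ)d_l^T=\delta_{jl}(I+i\Delta_2),$$
where $\Delta_2$ is a fixed real antisymmetric matrix with $I+i\Delta_2\succeq0$. A real matrix $d$ with $d(I+iJ)d^T=I+i\Delta_2$ is called *admissible*.

We write $|\cdot|$ for the Frobenius norm, $|\cdot|_1$ for the trace norm, and $\operatorname{abs}Z:=(Z^2)^{1/2}$ for Hermitian $Z$. Transfer functions are evaluated at $s=i\lambda$, and
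$$\int f:=\frac1{2\pi}\int_{-\infty}^{\infty}f\,d\lambda,\qquad \|f\|^2:=\int|f|^2,\qquad \nu:=1+\lambda^2 .$$
The Hardy space of the right half-plane is $H^2$. A function is *real* if its inverse Fourier transform is real. The real elements of $H^2$ form $H^2_{\mathbb R}$, and the rational ones among them form $RH^2$. A Hermitian-valued function $Z$ is *odd* if $Z(-\lambda)=-\overline{Z(\lambda)}$. Pointwise relations hold almost everywhere. The constants in $\lesssim$ and $\asymp$ do not depend on $k$ or $\lambda$.

## III. Filtering Problem for $k$ Users

Let $F\in\mathbb R^{r\times n}$ and a nonsingular $G\in\mathbb R^{r\times r}$ be given. As in [1], the vector $Fx$ is estimated by $G$ times the signal part of an output. We define
$$\mathcal E_k:=\inf\frac1k\sum_{j=1}^k\lim_{t\to\infty}\mathbf E\big((Fx-Gc_j\xi)^T(Fx-Gc_j\xi)\big), \tag{3}$$
with the infimum over PR filters of all finite orders and noise dimensions. The factor $1/2$ of [1] is omitted. A tall matrix $G$ of full column rank, which is also allowed there, reduces to this case by projecting onto its range and discarding a constant.

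Introduce the functions
$$X:=F(sI-A)^{-1}B,\quad Y:=C(sI-A)^{-1}B+D,\quad S:=YY^*,\quad H(K):=iK\Delta K^* .$$
The conditions (1) imply $YJ_1Y^*=\Delta$; see the computation in Appendix A. Hence $S$ is uniformly positive definite, and
$$S\succeq\pm i\Delta,\qquad S=I+O(\nu^{-1/2}),\qquad |H(K)|_1\le\min(|KY|^2,|K|^2). \tag{4}$$

There are two natural benchmarks for (3). The first ignores commutation relations:
$$\mathcal E_0:=\min_{K\in H^2_{\mathbb R}}\|X-KY\|^2 .$$
Its unique minimizer $K_0\in RH^2$ is the formal Kalman filter of [1, Section IX]. The corresponding estimate commutes with itself at all times if and only if $H(K_0)\equiv0$.

The second benchmark admits only estimates which can be recorded as classical processes:
$$\mathcal E_\infty:=\inf\{\|X-KY\|^2+\|N\|^2:\ K,N\in RH^2,\ K\Delta K^*+NJN^*=0\}. \tag{5}$$
Here $K$ and $N$ act on $y$ and $\omega$, respectively. This class includes any stable linear quantum preprocessing of $y$, followed by homodyne or heterodyne detection and a stable strictly proper classical filter. Our object of study is the gap
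$$\mathcal G_k:=\mathcal E_\infty-\mathcal E_k .$$

## IV. Frequency-Domain Representation

For $t\ge0$, $K\in H^2_{\mathbb R}$, $N\in RH^2$ and an admissible $d$, put $v:=\sqrt t\,Gd$. Define the *defect* $\mathcal D$ and a value function $\mathcal V$ by
$$\mathcal D:=H(K)+i(v+N)J(v+N)^*-ivJv^T,$$
$$\mathcal V(t):=\inf_{K,N,d}\Big(\|X-KY\|^2+\|N\|^2+\int|\mathcal D|_1\Big). \tag{6}$$
A triple $(K,N,d)$ is *exact* if $K$ is rational and $\mathcal D=0$.

**Lemma 1.** *The infimum (6) can be restricted to exact triples. Moreover, $\mathcal E_k=\mathcal V(1/k)$ and $\mathcal E_\infty=\mathcal V(0)$.* $\square$

The proof is given in Appendix A. Thus serving $k$ users is equivalent to serving one user with the weight $G/\sqrt k$. The next lemma, proved in Appendix B, provides the two estimates of the noise intake used below.

**Lemma 2.** *(a) If $t>0$, $K\in H^2_{\mathbb R}$, and $Z$ is odd with $\nu Z$ bounded, then*
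$$\mathcal V(t)\le\|X-KY\|^2+\int|H(K)-Z|_1+|G^{-1}|^2\|Z\|^2/t. \tag{7}$$

*(b) Let $N\in H^2$ be rational and $v$ a constant matrix, both possibly complex. Let $\theta>-1$ be a bounded function with $\theta$ and $\log(1+\theta)$ integrable. Then*
$$\int\big(|N|^2+\theta|v+N|^2\big)\ge|v|^2\int\log(1+\theta). \tag{8}$$
*Equality holds if $N=(f-1)v$, where $f$ and $1/f$ are stable scalar rational functions with $f(\infty)=1$ and $|f|^2=1/(1+\theta)$.* $\square$

## V. Convergence to Measurement-Based Filtering

**Theorem 1.** *For the plants and filters of Section II, the following hold. If $H(K_0)\equiv0$, then $\mathcal E_0=\mathcal E_k=\mathcal E_\infty$ for all $k$. Otherwise,*
$$\mathcal E_0<\mathcal E_1<\mathcal E_2<\dots<\mathcal E_\infty .$$
*In both cases, with $X_A:=FA(sI-A)^{-1}B$,*
$$\frac{\mathcal G_1}{k}\le\mathcal G_k\le2|G|\sqrt{\frac{6\|X\|\,\|X_A\|}{k}},\qquad k\ge1. \tag{9}$$

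*Proof.* We first show that $\mathcal V$ is convex. Take exact triples at $t_1$ and $t_2$, and positive weights with $\pi_1+\pi_2=1$ and $t:=\pi_1t_1+\pi_2t_2>0$. Put
$$K=\pi_1K_1+\pi_2K_2,\quad N=[\sqrt{\pi_1}N_1,\ \sqrt{\pi_2}N_2],\quad d=t^{-1/2}[\sqrt{\pi_1t_1}\,d_1,\ \sqrt{\pi_2t_2}\,d_2].$$
Then $d$ is admissible and $\mathcal D=-\pi_1\pi_2H(K_1-K_2)$. The term $\|X-KY\|^2$ is below the corresponding weighted mean by $\pi_1\pi_2\|(K_1-K_2)Y\|^2$. By (4), this amount is at least $\int|\mathcal D|_1$, which proves convexity.

Clearly $\mathcal V\ge\mathcal E_0$, and (7) with $K=K_0$, $Z=H(K_0)$ gives $\mathcal V(t)\to\mathcal E_0$ as $t\to\infty$. If $H(K_0)\equiv0$, the choice $K=K_0$, $N=0$ gives $\mathcal V\equiv\mathcal E_0$.

Conversely, suppose $\mathcal V(t)=\mathcal E_0$ for some $t$. Along a minimizing sequence of exact triples, $\|K-K_0\|\to0$ and $\|N\|\to0$. Since $|H(K)|_1\le|N|^2+2|v||N|$, passing to an almost everywhere convergent subsequence gives $H(K_0)\equiv0$.

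Therefore, if $H(K_0)\not\equiv0$, the convex function $\mathcal V$ approaches its infimum at infinity without attaining it, and so decreases strictly. Lemma 1 gives the strict inequalities, and convexity gives the left-hand side of (9).

For the right-hand side, take an exact triple at $t=1/k$, with cost $\mathcal E$. We may assume $\mathcal E\le\|X\|^2$, so that $\|KY\|\le2\|X\|$. Let $h:=\Lambda/(s+\Lambda)$ with $\Lambda>0$. Exactness and (8) with $\theta=-|h|^2$ yield
$$\int|H(hK)|_1\le\int|h|^2\big(|v+N|^2+|v|^2\big)\le\|N\|^2+\tfrac32\Lambda|v|^2, \tag{10}$$
because $\int|h|^2=\Lambda/2$ and $\int\log(1-|h|^2)=-\Lambda$.

Let $X_\tau:=Fe^{A\tau}(sI-A)^{-1}B$, which corresponds to the left shift of the impulse response of $X$. Such shifts are contractive, so $\|X-X_\tau\|\le\tau\|X_A\|$. Since $|h|\le1$ and $h=\int_0^\infty\Lambda e^{-\Lambda\tau}e^{-s\tau}d\tau$,
$$\|X-hKY\|^2-\|X-KY\|^2\le2\int_0^\infty\Lambda e^{-\Lambda\tau}\langle KY,X-X_\tau\rangle\,d\tau\le\frac{4\|X\|\|X_A\|}{\Lambda}.$$
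Use the pair $(hK,0)$ in (6) at $t=0$. Since $|v|^2=|G|^2/k$, we obtain
$$\mathcal E_\infty\le\mathcal E+\frac{3\Lambda|G|^2}{2k}+\frac{4\|X\|\|X_A\|}{\Lambda}.$$
Minimization over $\Lambda$ and the triple completes the proof. $\blacksquare$

The middle expression in (10) is the noise produced by heterodyning the average of the $k$ outputs and passing the record through $Gh$. The upper bound in (9) is thus achieved by an explicit causal measurement with bandwidth of order $\sqrt k$.

## VI. Conditions of Optimality for the Limit Problem

At $t=0$, the triangle inequality allows us to take $N=0$ in (6). Hence
$$\mathcal E_\infty=\inf_{K\in H^2_{\mathbb R}}\Phi(K),\qquad\Phi(K):=\|X-KY\|^2+\int|H(K)|_1 .$$

**Lemma 3.** *The functional $\Phi$ is convex and attains its minimum. For any minimizer $K_*$, with $H_*:=H(K_*)$, there is an odd function $W$ such that $-I\preceq W\preceq I$ and*
$$WH_*=H_*W=\operatorname{abs}H_*,\qquad K_*S+iWK_*\Delta-XY^*\perp H^2. \tag{11}$$
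*The function $\Sigma:=K_*SK_*^*+\operatorname{abs}H_*$ is bounded and rational, and*
$$\Sigma_\infty:=\lim_{\lambda\to\infty}\lambda^2\Sigma=-FA\Psi-(FA\Psi)^T,\qquad\Psi:=\int(i\lambda I-A)^{-1}BY^*K_*^* . \tag{12}$$
*In particular, $(s+1)K_*\in H^\infty$.* $\square$

The proof is given in Appendix C. The function $\Sigma$ is the spectral density of the optimal measured estimate, including the least noise which makes it commute. We call $\Sigma_\infty$ its *diffusion matrix*. Neither $K_*$ nor $W$ is assumed to be rational. Nevertheless, two combinations of $W$ and $\Sigma$ are constant up to small remainders. Let $\mathcal L:=\bigcap_{1<\rho<\infty}L^\rho(\mathbb R)$.

**Lemma 4.** *If $|K_*|^2\lesssim\nu^{-m}$ for an integer $m\ge1$, then each of the functions*
$$\nu^m\operatorname{Tr}(W\Sigma),\qquad\nu^{2m}\operatorname{Tr}\big((W\Sigma)^2\big)$$
*is the sum of a constant and an element of $\mathcal L$.* $\square$

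The multiplier $W$ also controls the gap from both sides.

**Lemma 5.** *For $K_*$ and $W$ from Lemma 3,*
$$\int\frac{\nu^2|K_*^*WK_*|^2}{k+\nu}\ \lesssim\ \mathcal G_k\ \lesssim\ \frac1k\int|W|^2\log\Big(1+\frac k\nu\Big). \tag{13}$$
$\square$

Lemmas 4 and 5 are proved in Appendices D and E.

## VII. Two Rates of Convergence

**Theorem 2.** *Suppose $H(K_0)\not\equiv0$, and let $\Sigma_\infty$ correspond to any minimizer of $\Phi$.*

*(a) If $\operatorname{rank}\Sigma_\infty>p/2$, then $\mathcal G_k\asymp k^{-1/2}$.*

*(b) If $r=1$, then $k^{-1}\lesssim\mathcal G_k\lesssim k^{-1}\log(1+k)$.*

*(c) If $\det\Sigma_\infty\ne0$, then either $\mathcal G_k\asymp k^{-1/2}$, or $k^{-1}\lesssim\mathcal G_k\lesssim k^{\epsilon-1}$ for every $\epsilon>0$.*

*Among plants of Section II and matrices $F$ of fixed dimensions, those for which every minimizer satisfies the rank condition in (a) form an open set, on which $H(K_0)\not\equiv0$.*

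*Proof.* The bounds $k^{-1}\lesssim\mathcal G_k\lesssim k^{-1/2}$ come from Theorem 1.

(a) We claim that $\nu|H_*|_1\gtrsim1$ for large $|\lambda|$. Otherwise, along a sequence of frequencies tending to infinity, $\nu H_*\to0$ and the bounded matrices $\sqrt\nu K_*$ converge to some $Q$. Then $Q\Delta Q^*=0$ and $QQ^*=\Sigma_\infty$. Since $\Delta$ is nonsingular, the first equality gives $\operatorname{rank}Q\le p/2$, a contradiction.

Now $|H_*|_1=\operatorname{Tr}(i\Delta K_*^*WK_*)\le\sqrt p\,|K_*^*WK_*|$. The numerator on the left of (13) is therefore bounded away from zero for large $|\lambda|$, which gives $\mathcal G_k\gtrsim k^{-1/2}$.

(b) We have $K_*\ne0$, since otherwise (11) would give $K_0=0$. Hence $\Sigma$ is a nonzero, even, integrable rational function, and $\nu^m\Sigma$ has a positive finite limit for some integer $m\ge1$. Lemma 4 applies with this $m$. The scalar function $\nu^mW\Sigma$ is odd, so its constant part vanishes. It follows that $W\in L^2$, and (13) gives the assertion.

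(c) We have $\nu\Sigma-\Sigma_\infty=O(\nu^{-1/2})$. Lemma 4 with $m=1$ therefore provides a constant $\chi\ge0$ such that
$$\operatorname{Tr}\big((W\Sigma_\infty)^2\big)-\chi\in\mathcal L .$$
Since $\Sigma_\infty\succ0$, the trace equals $|\Sigma_\infty^{1/2}W\Sigma_\infty^{1/2}|^2\asymp|W|^2$.

If $\chi=0$, then $|W|^2\in\mathcal L$. For $1<\rho<\infty$, the $L^\rho$ norm of $\log(1+k/\lambda^2)$ is a constant times $k^{1/(2\rho)}$. Hölder's inequality in (13), with $\rho$ large, gives $\mathcal G_k\lesssim k^{\epsilon-1}$.

If $\chi>0$, then $|W|\gtrsim1$ outside a set of finite measure. For every unit vector $u$ and large $|\lambda|$,
$$1\lesssim\nu u^*\Sigma u\le\nu\big(u^*K_*SK_*^*u+|H_*u|\big)\lesssim\sqrt\nu\,|K_*^*u| .$$
Thus $\nu K_*K_*^*$ is uniformly positive definite at large frequencies, where consequently $\nu|K_*^*WK_*|\gtrsim|W|$. Removing a set of finite measure changes $\int(k+\nu)^{-1}$ by $O(1/k)$. Hence (13) gives $\mathcal G_k\gtrsim k^{-1/2}$.

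For the last assertion, consider a convergent sequence of data and a minimizer for each term. The minimizers are bounded in $H^2$, and the functionals $\Phi$ converge uniformly on bounded sets. By weak lower semicontinuity, every weak limit point is a minimizer for the limiting data. Along the corresponding subsequence, $\Sigma_\infty$ converges by (12). Since the condition $\operatorname{rank}\Sigma_\infty\le p/2$ is closed, the set in question is open. Finally, $H(K_0)\equiv0$ would imply $K_*=K_0$ and $H_*\equiv0$, which the first paragraph of (a) excludes. $\blacksquare$

The condition in (a) says that the optimal estimate is driven by more independent innovations than the $p/2$ which homodyne detection of $y$ can supply. Theorem 2 does not determine the exponent when $r\ge2$ and $\Sigma_\infty$ is singular with rank at most $p/2$.

## VIII. Exact Asymptotics for Phase-Insensitive Plants

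We call the plant, together with $F$, *phase-insensitive* if
$$S\Delta=\Delta S,\qquad J_0XY^*=XY^*\Delta \tag{14}$$
for a real orthogonal antisymmetric matrix $J_0$ of order $r$. Heterodyne detection adds an independent noise of unit intensity to $y$. The resulting Kalman filter $K_h\in RH^2$ is the unique minimizer in
$$\mathcal E_h:=\min_K\big(\|X-KY\|^2+\|K\|^2\big). \tag{15}$$
Let $\Pi$ be the stabilizing solution of
$$A\Pi+\Pi A^T+BB^T=2LL^T,\qquad L:=(\Pi C^T+BD^T)/2 .$$
Then $K_h=F(sI-A+LC)^{-1}L$ and $\mathcal E_h=\operatorname{Tr}(F\Pi F^T)$. Put $\kappa:=FL=\lim_{s\to\infty}sK_h$.

**Theorem 3.** *Suppose (14) holds, $G=gI$ with $g>0$, and $\Delta_2=\sigma J_0$ with $-1\le\sigma\le1$. Then $\mathcal E_\infty=\mathcal E_h$ and*
$$\lim_{k\to\infty}\sqrt k\,\mathcal G_k=\gamma(\sigma)\,g\,|\kappa|_1,\qquad\gamma(\sigma):=\frac{2\sqrt2}{\pi}\int_0^1\sqrt{\frac{z(1-\sigma z)}{1-z}}\,\frac{dz}{1+z}. \tag{16}$$

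The equality $\mathcal E_\infty=\mathcal E_h$ agrees with [5]. Phase-preserving, commuting and phase-conjugating outputs give, respectively,
$$\gamma(1)=\sqrt2\Big(\frac4\pi-1\Big)\approx0.386,\quad\gamma(0)=2\sqrt2-2\approx0.828,\quad\gamma(-1)=\frac{\sqrt2}{\pi}\mathrm B\big(\tfrac34,\tfrac12\big)\approx1.079,$$
where $\mathrm B$ is the beta function. For $\kappa\neq0$ and large $k$, phase conjugation therefore retains almost three times as much of the coherent advantage as phase preservation.

The proof uses the convex functions
$$\alpha(z):=2\log\frac2{1+z},\qquad\beta(z):=\sigma z-\frac{1+\sigma}2\log(1+z)-\frac{1-\sigma}2\log(1-z)$$
on $[0,1]$, with the last term omitted for $\sigma=1$. Note that $\beta'(z)=z(1-\sigma z)/(1-z^2)$.

Let $\mathcal T$ consist of the functions $\theta=1/(1+\lambda^2\phi)$, where $\phi$ is an even real rational function lying between two positive constants. For $\theta\in\mathcal T$, let $f$ be the real rational function such that $f$ and $1/f$ are stable, $|f|^2=2/(1+\theta)$ and $f(0)=1$.

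**Lemma 6.** *(a) For $\theta\in\mathcal T$ and a constant complex row $\varkappa$,*
$$\min_{\delta\in H^2}\Big(2\|\delta\|^2-\int(1-\theta)\Big|\frac{\varkappa}{i\lambda}+\delta\Big|^2\Big)=-|\varkappa|^2\int\frac{\alpha(\theta)}{\lambda^2}, \tag{17}$$
*with the minimum attained at $\delta=\varkappa(f-1)/s$.*

*(b) The minimizer $\theta_*(\lambda)$ of $\alpha(z)/\lambda^2+\beta(z)$ over $[0,1]$ satisfies*
$$2(1-\theta_*)=\lambda^2\theta_*(1-\sigma\theta_*),\quad\beta'(\theta_*)\le\frac{2}{(1+\theta_*)\lambda^2},\quad\int\Big(\frac{\alpha(\theta_*)}{\lambda^2}+\beta(\theta_*)\Big)=\gamma(\sigma). \tag{18}$$
*There is a sequence in $\mathcal T$ converging pointwise to $\theta_*$ along which $\theta$, $(1-\theta)/\lambda^2$, $\alpha(\theta)/\lambda^2$ and $\beta(\theta)$ have a common integrable majorant.* $\square$

The proof of Lemma 6 is given in Appendix F.

*Proof of Theorem 3.* By (14), the map $K\mapsto J_0^TK\Delta$ preserves the functional in (15). Hence $J_0K_h=K_h\Delta$, and $\kappa\kappa^T$ commutes with $J_0$. Choose orthonormal eigenvectors $u_1,\dots,u_{r/2}$ of $\kappa\kappa^T$ with $iJ_0u_j=u_j$. Together with their conjugates, they form an orthonormal basis of $\mathbb C^r$. In this proof, a subscript $j$ on a matrix denotes left multiplication by $u_j^*$. The rows $\kappa_j$ are mutually orthogonal, and $|\kappa|_1=2\sum_j|\kappa_j|$.

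With $P_\pm:=(I\pm i\Delta)/2$, we have $X_jY^*P_-=0$ and $K_{h,j}P_-=0$. Also, $S$ commutes with $P_\pm$, so (4) gives $S\succeq I$. For real $K$ and $N$, conjugate rows contribute equally to the cost:
$$\|X-KY\|^2+\|N\|^2=2\sum_j\big(\|X_j-K_jY\|^2+\|N_j\|^2\big).$$
The optimality of $K_h$ gives, for every row $R=K_{h,j}+\delta\in H^2$,
$$\|X_j-RY\|^2+\|R\|^2=\mathcal E_{h,j}+\int\delta(S+I)\delta^*, \tag{19}$$
where the constants $\mathcal E_{h,j}$ satisfy $2\sum_j\mathcal E_{h,j}=\mathcal E_h$.

Put $\varepsilon:=g/\sqrt k$, so that $v=\varepsilon d$. Superscripts $\pm$ denote right multiplication by the orthogonal projections $(I\pm iJ)/2$. Then $|v_j^\pm|^2=\varepsilon^2(1\pm\sigma)/2$.

*Lower bound for $\mathcal E_k$.* An exact triple satisfies
$$H(K_j)+|v_j^++N_j^+|^2-|v_j^-+N_j^-|^2=\sigma\varepsilon^2 .$$
Fix $\theta\in\mathcal T$ and $l_j>0$, and put $\Lambda_j:=l_j/\varepsilon$ and $\theta_j:=\theta(\lambda/\Lambda_j)$. Applying (8) to $N_j^\pm$ with the weights $\pm\theta_j$ and adding gives
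$$\|N_j\|^2\ge\int\theta_jH(K_j)-\varepsilon l_j\int\beta(\theta).$$
Replacing $K_j$ by $K_jP_+$ decreases $\|X_j-K_jY\|^2+\int\theta_jH(K_j)$ by the nonnegative amount $\int K_jP_-(S-\theta_jI)P_-K_j^*$. Hence, by (19), the $j$th row costs at least
$$\mathcal E_{h,j}+\inf_{\delta\in H^2}\Big(2\|\delta\|^2-\int(1-\theta_j)|K_{h,j}+\delta|^2\Big)-\varepsilon l_j\int\beta(\theta).$$

After the substitutions $\lambda\mapsto\Lambda_j\lambda$ and $\delta\mapsto\delta/\Lambda_j$, this infimum is $1/\Lambda_j$ times the left-hand side of (17), with $\Lambda_jK_{h,j}(i\Lambda_j\lambda)$ in place of $\varkappa/(i\lambda)$. By dominated convergence,
$$\sqrt{1-\theta}\,\Lambda_jK_{h,j}(i\Lambda_j\lambda)\to\sqrt{1-\theta}\,\kappa_j/(i\lambda)\quad\text{in }L^2 .$$
The part of the functional which is quadratic in $\delta$ is fixed and is at least $\|\delta\|^2$. The infima therefore converge, and
$$\limsup_{k\to\infty}\frac{\mathcal E_h-\mathcal E_k}{\varepsilon}\le2\sum_j\Big(\frac{|\kappa_j|^2}{l_j}\int\frac{\alpha(\theta)}{\lambda^2}+l_j\int\beta(\theta)\Big).$$
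Letting $l_j\downarrow|\kappa_j|$ and then $\theta\to\theta_*$ bounds this by $\gamma(\sigma)|\kappa|_1$. Since $\mathcal E_k\le\mathcal E_\infty\le\Phi(K_h)\le\mathcal E_h$ by (4), we also obtain $\mathcal E_\infty=\mathcal E_h$. This finishes the proof if $\kappa=0$.

*Upper bound for $\mathcal E_k$.* Fix an admissible $d$, a function $\theta\in\mathcal T$ and $0<\varrho<1$. Put $\vartheta:=\varrho\theta$. Let $f_\pm$ be the real stable rational functions with stable inverses such that $f_\pm(\infty)=1$ and $|f_\pm|^2=1/(1\pm\vartheta)$. For $\kappa_j\ne0$, set $\Lambda_j:=|\kappa_j|/\varepsilon$ and
$$K_j:=f(s/\Lambda_j)K_{h,j},\qquad N_j:=\sum_\pm\big(f_\pm(s/\Lambda_j)-1\big)v_j^\pm .$$
For $\kappa_j=0$, set $K_j:=K_{h,j}$ and $N_j:=0$, and omit the corresponding terms involving $\Lambda_j$ below. These rows determine real $K,N\in RH^2$. The equality case of (8) gives
$$\|N_j\|^2=\varepsilon|\kappa_j|\int\big(\vartheta\beta'(\vartheta)-\beta(\vartheta)\big).$$

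The matrices $d(I\pm iJ)d^T$ are diagonal in the basis $u_j,\bar u_j$, and $K_jP_-=0$. Hence the defect is block diagonal in this basis. Its two blocks have equal trace norm integrals, and the first block is
$$\mathcal D_+=(K_jK_l^*)_{j,l}-\varepsilon^2\operatorname{diag}_j\beta'\big(\vartheta(\lambda/\Lambda_j)\big).$$
With $\delta_j:=K_j-K_{h,j}$, the relations (6) and (19) give
$$\frac{\mathcal E_k-\mathcal E_h}2\le\sum_j\Big(\int\delta_j(S+I)\delta_j^*+\|N_j\|^2\Big)+\int\Big(|\mathcal D_+|_1-\sum_j|K_j|^2\Big).$$

Substitute $\lambda\mapsto\lambda/\varepsilon$. Then $K_j/\varepsilon$ converges pointwise to $f(i\lambda/|\kappa_j|)\kappa_j/(i\lambda)$, or to zero if $\kappa_j=0$. Thus $\mathcal D_+/\varepsilon^2$ has a diagonal limit. The last integrand, divided by $\varepsilon^2$, is bounded in modulus by the integrable function $\sum_j\beta'(\vartheta(\lambda/|\kappa_j|))$. The terms with $\delta_j$ are dominated because $|K_h|\lesssim1/|\lambda|$ and $f(0)=1$. Therefore, with $\psi:=|f|^2/\lambda^2=2/((1+\theta)\lambda^2)$,
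$$\limsup_{k\to\infty}\frac{\mathcal E_k-\mathcal E_h}{\varepsilon|\kappa|_1}\le\int\Big(\frac{2|f-1|^2}{\lambda^2}+\vartheta\beta'(\vartheta)-\beta(\vartheta)+|\psi-\beta'(\vartheta)|-\psi\Big).$$

By (17), the first term integrates to $\int((1-\theta)\psi-\alpha(\theta)/\lambda^2)$. Let $\theta\to\theta_*$ as in Lemma 6(b). Dominated convergence applies because $\beta'(\varrho\theta)\lesssim\theta$ for fixed $\varrho$. In the limit, $\psi\ge\beta'(\vartheta)$ by (18), and the bound becomes
$$\int\Big(\frac{2(1-\theta_*)}{(1+\theta_*)\lambda^2}-\frac{\vartheta(1-\sigma\vartheta)}{1+\vartheta}-\frac{\alpha(\theta_*)}{\lambda^2}-\beta(\vartheta)\Big),\qquad\vartheta=\varrho\theta_* .$$
As $\varrho\uparrow1$, the first two terms cancel by (18), and the integral tends to $-\gamma(\sigma)$. $\blacksquare$

## IX. A One-Mode Example

Consider a cavity with detuning $\varpi$, an observed loss channel and an unobserved gain channel. Let $\Theta_1=J_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $J_1=\operatorname{diag}(J_0,J_0)$ and
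$$A=-I+\varpi J_0,\quad B=[-2I,\ \sqrt2\operatorname{diag}(1,-1)],\quad C=2I,\quad D=[I,\ 0].$$
These matrices satisfy (1) with $\Delta=J_0$.

Suppose first that both quadratures are estimated, so that $F=I$. Then (14) holds, $\Pi=2I$ and $\kappa=I$. For $G=gI$ and $\Delta_2=\sigma J_0$,
$$\mathcal E_0=\frac{3+\sqrt{17}}2,\qquad\mathcal E_k=4-\frac{2g\gamma(\sigma)}{\sqrt k}+o(k^{-1/2}).$$
Here $S=I+16(i\lambda I-A)^{-1}((i\lambda I-A)^{-1})^*\succ I$, so $\Phi$ is strictly convex (Appendix C). Its only minimizer is $K_h$, and $\Sigma_\infty=2I$ has rank $2>p/2$. The open set in Theorem 2 is therefore nonempty. The rate $k^{-1/2}$ persists under all sufficiently small perturbations of $F$ and of the plant within the class of Section II, for every $G$ and $\Delta_2$.

Suppose instead that one quadrature is estimated, so that $F=[1,\ 0]$. Then $K_0$ is a nonzero scalar rational multiple of $[s+\sqrt{17},\ \varpi]$, and $H(K_0)\equiv0$ if and only if $\varpi=0$. On resonance, additional users cost nothing. Off resonance, each of them strictly increases the least error, and $k^{-1}\lesssim\mathcal G_k\lesssim k^{-1}\log(1+k)$.

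## Appendix

### A. Proof of Lemma 1

*Removal of the defect.* The functional in (6) is continuous in $K$ wherever it is finite, so we may take $K$ rational. Then $\mathcal D$ is odd, rational and integrable, and $\nu\mathcal D$ is continuous on the compactified frequency axis. Fix $\epsilon>0$. Fejér approximation of $\nu\operatorname{abs}\mathcal D+2\epsilon I$ in the variable $(1-s)/(1+s)$ gives a real rational Hermitian function $U$ with
$$\operatorname{abs}\mathcal D+\epsilon I/\nu\preceq U\preceq\operatorname{abs}\mathcal D+3\epsilon I/\nu .$$
Spectral factorization of the bounded, uniformly positive rational function $\nu(U-\mathcal D)$ provides $R_1,R_2\in RH^2$ such that
$$U\mp\mathcal D=(R_1\pm iR_2)(R_1\pm iR_2)^* .$$
The identity with the lower signs follows from the other by conjugation and $\lambda\mapsto-\lambda$. The function $N':=[R_2,\ R_1]$ satisfies $N'N'^*=U$ and $iN'JN'^*=-\mathcal D$. Appending $N'$ to $N$ and zeros to $d$ gives an exact triple whose cost exceeds the original by at most $3r\epsilon/2$. This proves the first assertion and, by (5), the equality $\mathcal V(0)=\mathcal E_\infty$.

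*Realization.* Let $t>0$. Consider a one-output filter with the weight $\sqrt t\,G$, and put
$$[K,\ N]:=\sqrt t\,GcR\,[e,\ b],\qquad R:=(sI-a)^{-1}. \tag{A1}$$
Its cost is $\|X-KY\|^2+\|N\|^2$. The first equation in (2) gives $R(e\Delta e^T+bJb^T)R^*=R\Theta_2+\Theta_2R^*$, whence
$$\mathcal D=itG(T-T^*)G^T,\qquad T:=cR(\Theta_2c^T+bJd^T).$$
Thus every PR filter gives an exact triple. The same computation applied to (1) gives $YJ_1Y^*=\Delta$.

Conversely, take a minimal realization (A1) of an exact triple, and define the antisymmetric matrix $\Theta_2$ by the first equation in (2). Then $T=T^*$. Since $T$ is stable and strictly proper, $T=0$, and observability gives the second equation in (2).

It remains to make $\Theta_2$ nonsingular. Add decoupled stable states to make the order positive and even, and let $\Theta_0$ be nonsingular and antisymmetric. Replace $\Theta_2$ by $\Theta_2+\epsilon\Theta_0$, which is nonsingular for small $\epsilon>0$. Replace $b$ by $b+\epsilon\Theta_0c^TdJ$. Since $dd^T=I$, the second equation in (2) is preserved. The first acquires an antisymmetric residual $Q=O(\epsilon)$. This is cancelled by new noise channels with zero feedthrough and gain $b'=[\sqrt\epsilon I,\ Q/(2\sqrt\epsilon)]$, for which $b'Jb'^T=-Q$. The change in cost vanishes as $\epsilon\to0$. Hence $\mathcal V(t)$ is the least one-output cost for the weight $\sqrt t\,G$.

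*Reduction to one output.* Given a filter with $k$ outputs, put $c=k^{-1/2}\sum_jc_j$ and $d=k^{-1/2}\sum_jd_j$. This defines a PR one-output filter with admissible $d$. Its estimate $k^{-1/2}Gc\xi$ is the mean of the estimates $Gc_j\xi$, so its cost does not exceed their mean cost.

Conversely, supplement the output of a one-output filter by $k-1$ independent noise outputs of the same type. Mix the $k$ fields by a real orthogonal matrix whose first column has all entries $k^{-1/2}$. The result is a PR filter of Section II with $c_j=k^{-1/2}c$ for every $j$. Hence $\mathcal E_k=\mathcal V(1/k)$. $\blacksquare$

### B. Proof of Lemma 2

(a) The Fejér means of $\nu Z$ converge boundedly and almost everywhere, so we may assume $Z$ rational. Write $Z=Z_++Z_+^*$ with $iZ_+\in RH^2$, and take $N:=it^{-1/2}Z_+G^{-T}dJ^T$. Then $iNJv^T=-Z_+$, so that $\mathcal D=H(K)-Z+iNJN^*$. The bounds $|NJN^*|_1\le|N|^2$ and $2\|N\|^2\le|G^{-1}|^2\|Z\|^2/t$ give (7).

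(b) The case $v=0$ is trivial. Otherwise, put $f:=1+\operatorname{Tr}(v^*N)/|v|^2$ and $u:=|v+N|^2/|v|^2\ge|f|^2$. The inequality $z-1\ge\log z$ gives
$$\frac{|N|^2}{|v|^2}+\theta u=(1+\theta)u-1-2\operatorname{Re}(f-1)\ge\log(1+\theta)+\log|f|^2-2\operatorname{Re}(f-1).$$
Write $f=\prod_j(s-z_j)/(s-p_j)$ with $\operatorname{Re}p_j<0$. In the sense of principal values,
$$\int\log|f|^2=\sum_j(|\operatorname{Re}z_j|+\operatorname{Re}p_j),\qquad\int2\operatorname{Re}(f-1)=\sum_j\operatorname{Re}(p_j-z_j).$$
The difference of these integrands is absolutely integrable, with integral $\sum_j(|\operatorname{Re}z_j|+\operatorname{Re}z_j)\ge0$. This proves (8). In the stated case of equality, all the inequalities used are equalities. $\blacksquare$

### C. Proof of Lemma 3

Let $\mathcal W$ be the convex, weak-$*$ compact set of odd Hermitian contractions in $L^\infty$. Then
$$\Phi(K)=\max_{W\in\mathcal W}\mathsf L(K,W),\qquad\mathsf L(K,W):=\|X-KY\|^2+\int\operatorname{Tr}(WH(K)).$$
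By (4), the quadratic part $\int(|KY|^2+\operatorname{Tr}(WH(K)))$ is nonnegative. If $S\succ I$, it is positive for $K\ne0$. Hence $\Phi$ is convex, and strictly convex if $S\succ I$. Being also continuous and coercive, it attains its minimum.

Sion's theorem [14] permits the interchange of infimum and supremum for a separately continuous convex-concave function on two convex sets, one of which is compact. Also, $\inf_K\mathsf L(K,\cdot)$ is upper semicontinuous on $\mathcal W$. Hence $\inf_K\mathsf L(K,W)=\mathcal E_\infty$ for some $W\in\mathcal W$.

For any minimizer $K_*$ of $\Phi$, it follows that $K_*$ minimizes $\mathsf L(\cdot,W)$ and that $\operatorname{Tr}(WH_*)=|H_*|_1$. The latter forces $W$ to act as $\pm I$ on the positive and negative eigenspaces of $H_*$, which is the first relation in (11). The function in the second relation is real and is half the $L^2$ gradient of $\mathsf L(\cdot,W)$ at $K_*$. It is therefore orthogonal to $H^2_{\mathbb R}$, and hence to $H^2$.

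Test (11) against $e^{-s\tau}QK_*$, where $\tau\ge0$ and $Q$ is any constant matrix. This gives
$$\int e^{i\lambda\tau}\Sigma=\int e^{i\lambda\tau}XY^*K_*^*=Fe^{A\tau}\Psi,$$
since the $H^2$ part of $e^{s\tau}X$ is $Fe^{A\tau}(sI-A)^{-1}B$. As $\Sigma$ is Hermitian and integrable, this determines it:
$$\Sigma=F(i\lambda I-A)^{-1}\Psi+\big(F(i\lambda I-A)^{-1}\Psi\big)^* .$$
The matrix $\Psi$ is real, and $F\Psi=\int\Sigma$ is symmetric. The terms of order $1/\lambda$ therefore cancel, and the next terms give (12).

Finally, $|K_*|^2\lesssim\operatorname{Tr}\Sigma\lesssim1/\nu$. Under the Cayley transform, $(s+1)K_*$ belongs to the Hardy space of the disc and has bounded boundary values. It thus belongs to $H^\infty$. $\blacksquare$

### D. Proof of Lemma 4

Write $K:=K_*$, $P_\pm:=(I\pm i\Delta)/2$ and $\check f(\tau):=\int e^{i\lambda\tau}f$. Put
$$U_\pm:=P_\pm K^*(I\pm W)KP_\pm,\quad E_\pm:=P_\pm K^*K(S-I)P_\pm,\quad R_\pm:=P_\pm K^*XY^*P_\pm .$$
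Fix a sign and omit it. Testing (11) against $e^{-s\tau}KQ$ with constant $Q$ gives
$$\check U(\tau)=\check R(\tau)-\check E(\tau),\qquad\tau\ge0 .$$
For $\tau\ge0$, the entries of $\check R(\tau)$ are linear combinations of those of $e^{A\tau}$, as in Appendix C. Since $U$ is Hermitian, $\check U(-\tau)=\check U(\tau)^*$.

By assumption, $|U|\lesssim\nu^{-m}$ and $|E|\lesssim\nu^{-m-1/2}$, so that $\lambda^{2m}E\in\mathcal L$. Thus $\check U$ has $2m-1$ square integrable derivatives on the whole line, and $2m$ such derivatives on each half-line. Its distributional derivative of order $2m$ is therefore a constant matrix times the Dirac mass at zero, plus the derivatives on the two half-lines. Fourier transformation gives
$$\lambda^{2m}U=\text{const}+T+T^*,$$
where $T$ is a stable strictly proper rational function minus the projection of $\lambda^{2m}E$ onto $H^2$. By M. Riesz's theorem [15], this projection is bounded on $L^\rho$ for $1<\rho<\infty$. Hence the bounded functions $\nu^mU_\pm$ are constant modulo $\mathcal L$, and so are their squares.

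Let $\Sigma':=KK^*+\operatorname{abs}H_*$. We have $2KP_\pm K^*=KK^*\pm H_*$. By (11), $\pm(I\pm W)H_*=(I\pm W)\operatorname{abs}H_*$. Consequently,
$$2(I\pm W)KP_\pm K^*=(I\pm W)\Sigma'.$$
Cyclicity of the trace now yields
$$\operatorname{Tr}(W\Sigma')=\operatorname{Tr}U_+-\operatorname{Tr}U_-,\qquad\operatorname{Tr}\big((W\Sigma')^2\big)=2\operatorname{Tr}(U_+^2+U_-^2)-\operatorname{Tr}(\Sigma'^2).$$
Finally, $\nu^m(\Sigma-\Sigma')=O(\nu^{-1/2})$, and the bounded rational function $\nu^m\Sigma$ is constant modulo $\mathcal L$. Both assertions follow. $\blacksquare$

### E. Proof of Lemma 5

*Lower bound.* Let $U$ be a bounded odd function of order $p$. Splitting its Fourier series in $(1-s)/(1+s)$ gives $U=U_++U_+^*$, where $iU_+/(s+1)\in H^2_{\mathbb R}$ and $\int|U_+|^2/\nu\le\int|U|^2/\nu$. Put
$$\delta:=iK_*U_+\Delta,\qquad Z:=K_*UK_*^* .$$
By Lemma 3, $\delta\in H^2_{\mathbb R}$ and $\nu Z$ is bounded. Since $(i\Delta)^2=I$, we have $H(K_*+\delta)=H_*+Z+H(\delta)$. By (11),
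$$\|X-(K_*+\delta)Y\|^2=\|X-K_*Y\|^2-\int\operatorname{Tr}(WZ)+\|\delta Y\|^2 .$$
Hence (7) and (4) give, for a constant $C_0>0$ independent of $U$ and $k$,
$$\mathcal G_k\ge\int\operatorname{Tr}(WZ)-2\|\delta Y\|^2-k|G^{-1}|^2\|Z\|^2\ge\int\Big(\operatorname{Tr}(K_*^*WK_*U)-C_0\frac{k+\nu}{\nu^2}|U|^2\Big).$$
The bounded odd function $U=\nu^2K_*^*WK_*/(2C_0(k+\nu))$ gives the left-hand side of (13).

*Upper bound.* Put $\theta:=k/(k+\nu)$. The cost of an exact triple at $t=1/k$ equals $\mathsf L(K,\theta W)+\int\Upsilon$, where
$$\Upsilon:=|N|^2+\theta\operatorname{Tr}\big(iW[(v+N)J(v+N)^*-vJv^T]\big).$$

Let $\delta:=K-K_*$. Expansion about $K_*$, using (11) and $\Delta=YJ_1Y^*$, gives
$$\mathsf L(K,\theta W)-\mathcal E_\infty\ge\int\big(|\delta Y|^2+\theta\operatorname{Tr}(WH(\delta))\big)-\int(1-\theta)\big(|H_*|_1+2|WK_*Y||\delta Y|\big).$$
The first integrand is at least $(1-\theta)|\delta Y|^2$. Also, $H_*=WH_*W$, so $|H_*|_1\le|WK_*Y|^2$. Completing the square yields
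$$\mathcal E_\infty-\mathsf L(K,\theta W)\le2\int(1-\theta)|WK_*Y|^2\lesssim\frac1k\int\theta|W|^2 . \tag{E1}$$

Let $\Omega:=\{\lambda:|W|>1/2\}$. Outside $\Omega$,
$$\Upsilon\ge\tfrac12|N|^2-2\theta|W||v||N|\ge\tfrac14|N|^2-4\theta^2|W|^2|v|^2 .$$
On $\Omega$,
$$\Upsilon\ge|N|^2-\theta|v+N|^2-\theta|v|^2\ge\tfrac14\big(|N|^2-\theta|4v+N|^2\big).$$
Apply (8) with the matrix $4v$ and the weight $-\theta\mathbf 1_\Omega$. This gives
$$\int\Upsilon\ge4|v|^2\int\big(\mathbf 1_\Omega\log(1-\theta)-\theta^2|W|^2\big). \tag{E2}$$
Here $|v|^2=|G|^2/k$, $\mathbf 1_\Omega\le4|W|^2$, and $\theta^2\le\theta\le-\log(1-\theta)=\log(1+k/\nu)$. Combining (E1) and (E2) and taking the infimum over exact triples proves the right-hand side of (13). $\blacksquare$

### F. Proof of Lemma 6

(a) The functional is strictly convex. At $\delta=\varkappa(f-1)/s$, half of its $L^2$ gradient is
$$2\delta-(1-\theta)\varkappa f/s=2\varkappa\big(1/f(-s)-1\big)/s .$$
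This is antistable and strictly proper, and hence orthogonal to $H^2$. So $\delta$ is the minimizer, and the minimum equals
$$-|\varkappa|^2\int\frac{(1-\theta)\operatorname{Re}f}{\lambda^2}=-2|\varkappa|^2\int\frac{\operatorname{Re}(f-1/f)}{\lambda^2}.$$
If $\varphi$ is real, bounded and analytic on the closed right half-plane, with $\varphi(0)=0$, then Poisson's formula gives $\int\operatorname{Re}\varphi/\lambda^2=\varphi'(0)/2$. Taking $\varphi=f-1/f$ shows that the minimum is $-2|\varkappa|^2f'(0)$. Taking $\varphi=4\log f$ gives $\int\alpha(\theta)/\lambda^2=2f'(0)$. This proves (17).

(b) For $\lambda\ne0$, the minimizer solves $\beta'(z)=-\alpha'(z)/\lambda^2$, except that $\theta_*=1$ when $\sigma=1$ and $\lambda^2\le2$. This gives the first two relations in (18).

The function $-\alpha'$ decreases, $\beta'$ increases, and $\alpha(1)=\beta(0)=0$. The minimum value is therefore
$$\int_0^1\min\big(-\alpha'(z)/\lambda^2,\ \beta'(z)\big)\,dz .$$
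For positive constants $a_1,a_2$, we have $\int\min(a_1/\lambda^2,a_2)=2\sqrt{a_1a_2}/\pi$. By Tonelli's theorem, the integral in (18) equals $\frac2\pi\int_0^1\sqrt{-\alpha'\beta'}\,dz=\gamma(\sigma)$.

By (18), $\theta_*=1/(1+\lambda^2\phi_*)$ with $\phi_*=(1-\sigma\theta_*)/2$. This function is even, nonnegative and continuous on the compactified axis, with $\phi_*(\infty)=1/2$. It is bounded away from zero if $\sigma<1$. Approximate it uniformly by even rational functions, each bounded below by a positive constant. Eventually along this sequence, uniformly,
$$\theta\lesssim1/\nu,\qquad\alpha(\theta)\lesssim1-\theta\lesssim\lambda^2/\nu,\qquad0\le\beta(\theta)\lesssim\log(1+\lambda^{-2}).$$
These bounds provide the required majorant. $\blacksquare$
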